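# Single Shuffle Diverges and Random Reshuffle Does Not: Batch Normalization with Trained Hidden Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Yun and Sra observed that deep linear networks with batch normalization (BN) diverge under Single Shuffle (SS) but stay stable under Random Reshuffle (RR). Their theory covers only BN applied to fixed inputs. We prove the separation at every depth, with all layers trained, for features drawn from any density. First, if the classes overlap, *any* procedure that fits the SS batches with bounded hidden weights makes the full-batch risk diverge in probability. Second, the RR risk bounds the full-batch risk *uniformly over all normalized hidden weights*, even when the network has more parameters than samples. Finally, for $n$ points in dimension $d$, we show that SS does fit its batches at width $O(n/d)$. Hence, on the same data and from the same antisymmetric initialization, SGD with normalized hidden rows has full-batch risk $\Omega(\log k)$ after $k$ epochs of SS, and bounded full-batch risk under RR.

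## 1 Introduction

Batch normalization (Ioffe and Szegedy, 2015) makes the output on one example depend on the other examples in its batch. The rule that forms the batches is therefore part of the objective. Two rules are common: SS partitions the data once, while RR draws a new partition in every epoch. In both cases the trained network is evaluated with the statistics of the whole dataset. The corresponding training risk is called the *GD risk*.

Wu et al. (2023) found that the choice of rule matters. In their experiments with linear+BN classifiers:

1. Under SS, the GD risk of networks of depth two and three diverged.
2. Under RR, it did not.

Their theorems concern the depth-one model $W\Gamma\,\mathsf{BN}(X)$. For classification, they describe when divergence is possible, assuming that the iterates minimize the training objective and converge in direction. The networks that diverged in the experiments have trainable weights *inside* BN, and that case was left open.

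Trainable hidden weights create two obstacles. For SS, there is no explicit limiting classifier whose errors could be inspected. For RR, generic inputs no longer give generic features, because an overparameterized first layer can adapt to the data. We overcome both obstacles.

### 1.1 Summary of our contributions

Let $h$ be the width, $B$ the batch size and $m=n/B$ the number of batches.

- **Fitting the SS batches forces divergence** (Section 3.2). With high probability, the GD risk is at least a constant times the logarithm of the inverse SS risk (Theorem 1). This holds at every depth and for every optimizer. The key observation is that SS training never sees the batch means, whereas the full-batch variances depend on them.
- **The RR risk controls the GD risk** (Section 3.3). We prove $\mathcal L_{\rm GD}\le n\log 2+C\mathcal L_{\rm RR}$ for all parameters at once (Theorem 2). When $n$ is a large multiple of $d$, this covers widths up to order $(n/d)^2$ at every depth, and up to order $\sqrt n/\log n$ at depth two.
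- **The separation holds for the iterates of SGD** (Section 4). Width about $4n/d$ suffices for SS to fit its batches (Proposition 5), and this width lies inside the range where RR is stable. Theorem 6 gives the resulting separation. It makes no assumption about the convergence of the iterates.

### 1.2 Related work

**Shuffling and BN.** The closest work is Wu et al. (2023). We use their distorted risks and their observation that single-class batches stabilize RR. To our knowledge, neither half of their separation has been proved with trained weights inside BN. Work on shuffling without BN, such as Safran and Shamir (2020) and Liu (2026), compares rates on a common objective.

**Optimization with BN.** Arora et al. (2019) prove convergence to stationary points. Cao et al. (2023) and Gao et al. (2026) train a weight vector inside BN by full-batch gradient descent, so training and evaluation use the same statistics.

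**Exploiting batch structure.** Ioffe (2017), Hajaj and Gillies (2018) and Wu and Johnson (2021) show empirically that BN networks can exploit the composition of their batches. Theorem 1 quantifies the cost of doing so at evaluation time.

**Techniques.** Our compactness lemma rests on a Bernstein inequality of the kind proved by Fefferman and Narasimhan (1994) and Roytwarf and Yomdin (1997). Our selection of batches adapts the pinning argument of Montanari (2008) and Raghavendra and Tan (2012), with transcendence degree in place of entropy. For the dynamics we use the doubling and rescaling devices of Chizat et al. (2019), which Bombari et al. (2022) also use at minimal overparameterization. After the data are separated, we use the homogeneity argument of Lyu and Li (2020).

## 2 Problem setup

For a matrix $X'$ with $q$ columns, $\tilde X'$ denotes the result of subtracting the mean column from every column. We write $\Sigma(X')=\tilde X'\tilde X'^\top/q$.

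**Data.** The features are $X=[x_1\cdots x_n]\in\mathbb R^{d\times n}$ and the labels $y_i\in\{\pm1\}$ are fixed. Random labels are covered by conditioning on them. For $S\subset[n]$, the matrix $X_S$ consists of the columns in $S$. We take $n=mB$ with $B\ge3$. A batch is *monochromatic* if all its labels agree. The following assumption, also used by Wu et al. (2023), holds throughout.

**Assumption 1.** $X$ has a density on $\mathbb R^{d\times n}$.

We say that the classes *overlap*, and denote this event by $\mathcal E$, if
$$\gamma:=\min_{\|v\|=1}\sum_{i=1}^n\max\{0,-y_iv^\top\tilde x_i\}>0 .$$
This holds whenever no affine hyperplane weakly separates the classes.

**Prediction model.** Fix $\epsilon>0$. The map $\mathsf{BN}$ centers each row and divides it by $\sqrt{\epsilon+\text{its variance}}$. For depth $L\ge2$ and width $2\le h\le d$, the logits are
$$f(X';\Theta)=W\Gamma\,\mathsf{BN}\big(A_{L-1}\cdots\mathsf{BN}(A_2\,\mathsf{BN}(A_1X'))\big).$$
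Here $A_1\in\mathbb R^{h\times d}$, the other $A_l$ are $h\times h$, $W\in\mathbb R^{1\times h}$, and $\Gamma$ is diagonal. The scales of the inner BN layers are absorbed into the $A_l$.

Let $\mathcal P$ be the set of parameters for which every row of every $A_l$ has unit norm. The factors $W$ and $\Gamma$ are unrestricted. When $\epsilon=0$, normalizing the hidden rows does not change the network.

**Loss functions.** Let $\ell_S(\Theta)=\sum_{i\in S}\log(1+e^{-y_if(X_S;\Theta)_i})$. A permutation $\pi$ splits $[n]$ into batches $S_\pi^1,\dots,S_\pi^m$, with features $X_\pi^1,\dots,X_\pi^m$. The three risks are
$$\mathcal L_{\rm GD}=\ell_{[n]},\qquad \mathcal L_\pi=\sum_{j=1}^m\ell_{S_\pi^j},\qquad \mathcal L_{\rm RR}=\mathbb E_\pi\mathcal L_\pi=m\binom nB^{-1}\sum_{|S|=B}\ell_S .$$

**Optimization methods.** SS draws one uniform permutation, and RR draws a new one in each epoch. We run SGD on $\mathcal P$, as in the Riemannian treatment of BN by Cho and Lee (2017). Let $\operatorname{grad}$ be the gradient with the radial component of each hidden row removed. In epoch $k$, for each batch $S$ in turn, we set
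$$\Theta\leftarrow\Theta-\eta_k\operatorname{grad}\ell_S(\Theta)$$
and rescale the hidden rows to unit norm. The stepsizes are $\eta_k=\eta k^{-\beta}$, with $0<\eta\le1$ and $6/7<\beta<1$. We write $\Theta^k$ for the first iterate of epoch $k$. The data, the permutations and the initialization $\Theta^1\in\mathcal P$ are independent.

## 3 Main risk results: what each training risk implies for the GD risk

### 3.1 Framework: a classifier selected by the batch covariance

Factor $A_1=RU$, where $U\in\mathbb R^{h\times d}$ has orthonormal rows. Put $a=(W\Gamma)^\top$ and $\theta=(a,R,A_2,\dots,A_{L-1})$. Write $\bar A_1=R$ and $\bar A_l=A_l$ for $l\ge2$. For an $h\times h$ matrix $\Omega\succeq0$, define $G_0=I$ and
$$G_l=\big(\epsilon I+\operatorname{diag}(\bar A_lG_{l-1}\Omega G_{l-1}^\top\bar A_l^\top)\big)^{-1/2}\bar A_lG_{l-1},\qquad g_\theta(\Omega)=G_{L-1}^\top a .$$
Induction over the layers gives
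$$f(X';\Theta)=g_\theta\big(\Sigma(UX')\big)^\top U\tilde X'. \tag{3.1}$$
Thus the network applies a linear classifier that is selected by the covariance of the batch. SS constrains $g_\theta$ at $m$ covariances, and RR constrains it at $\binom nB$. The GD risk depends on one further covariance, which neither method sees.

### 3.2 Fitting the SS batches forces divergence

**Definition.** An *SS procedure* outputs $\Theta\in\mathcal P$ as a measurable function of $\pi$, the centered batches $\tilde X_\pi^1,\dots,\tilde X_\pi^m$, and an independent random seed.

By (3.1), this includes every method that accesses the data only through the SS batch losses and their derivatives. Momentum, adaptive stepsizes and exact minimization are all allowed.

Let $M_\pi(\Theta)$ be the largest absolute logit on the SS batches. Each of the $n$ terms of $\mathcal L_\pi$ is at least $e^{-M_\pi}/2$, so
$$M_\pi(\Theta)\ge\log\big(1/\mathcal L_\pi(\Theta)\big). \tag{3.2}$$

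**Theorem 1 (SS).** *Suppose $m>h$. For every $\delta>0$ there is $c>0$ such that the output of every SS procedure satisfies*
$$\mathbb P\big[\mathcal E\text{ holds and }\mathcal L_{\rm GD}(\Theta)<c\,M_\pi(\Theta)\big]\le\delta .$$

The constant depends on the data distribution, the architecture and $B$, but not on the procedure. On overlapping data, a vanishing SS risk therefore implies a diverging GD risk. The proof is in Appendix A.

### 3.3 The RR risk controls the GD risk

Let $C_0$ be a sufficiently large absolute constant.

**Assumption 2.** One of the following holds.

- (a) $B\ge C_0h^2$ and $n\ge C_0\sqrt h\,(d+Lh^2+hB+h^6)$.
- (b) $L=2$, $B\ge3+\log_2h$ and $n\ge C_0(d+hB+h^2\log^2h)$.

Both conditions imply $m>h$. Neither requires $n$ to exceed the number $hd$ of first-layer weights.

**Theorem 2 (RR).** *Under Assumption 2, almost surely there is $C<\infty$ such that*
$$\mathcal L_{\rm GD}(\Theta)\le n\log2+C\,\mathcal L_{\rm RR}(\Theta)\qquad\text{for all }\Theta\in\mathcal P .$$
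*Under Assumption 2(b), this also holds for $\epsilon=0$, at all parameters where the risks are defined.*

It would not suffice to prove a full-rank property for each fixed choice of hidden weights. Neurons can merge while their output weights blow up, as in low-rank tensor approximation (de Silva and Lim, 2008). We must show that no nonzero *limit* of networks vanishes on all monochromatic batches.

The idea is that the first layer can impose only about $hd/n$ algebraic constraints on a typical projected point in $\mathbb R^h$. Because RR uses every batch, we can assemble a batch whose points still vary independently in most directions. Appendix B gives the proof.

The last assertion of Theorem 2 does not extend to depth three.

**Proposition 3.** *Let $\epsilon=0$, $L=3$, $h\ge3$ and $B<n$. Almost surely on $\mathcal E$, there are parameters along which $\mathcal L_{\rm RR}\to n\log2$ and $\mathcal L_{\rm GD}\to\infty$.*

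## 4 Main training results: SS diverges while RR stays bounded

### 4.1 Arbitrary initialization

We say that *SS fits* if $\mathcal L_\pi(\Theta^k)\to0$.

**Theorem 4.** *Consider any initialization and any $\eta\le1$.*

*(a) Under Assumption 2, the RR iterates satisfy $\sup_k\mathcal L_{\rm GD}(\Theta^k)<\infty$ almost surely.*

*(b) Under SS, $\mathcal L_\pi(\Theta^k)$ converges. Either its limit is at least $\log2$, or SS fits and $\mathcal L_\pi(\Theta^k)=O(k^{-(1-\beta)/3})$.*

*(c) Suppose $m>h$. For every $\delta>0$ there is $c>0$, independent of the initialization and of $\eta$, such that under SS*
$$\limsup_{k\to\infty}\mathbb P\big[\mathcal E\text{ holds, SS fits, and }\mathcal L_{\rm GD}(\Theta^k)<c\log k\big]\le\delta .$$
*In particular, when the classes overlap and SS fits, $\limsup_k\mathcal L_{\rm GD}(\Theta^k)/\log k>0$ almost surely.*

### 4.2 SS fits at width $O(n/d)$

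Let $h$ be even. Draw the hidden weights $A_l'$ of a network of width $h/2$, with independent uniform unit rows. The *antisymmetric initialization of scale $\alpha$* is
$$A_1=\begin{bmatrix}A_1'\\A_1'\end{bmatrix},\qquad A_l=\begin{bmatrix}A_l'&0\\0&A_l'\end{bmatrix}\ (l\ge2),\qquad\Gamma=I,\qquad W=\alpha\,[\mathbf 1^\top,\,-\mathbf 1^\top].$$
Its logits are zero. All entries, including those in the zero blocks, are then trained.

**Proposition 5.** *Suppose $d>B$ and $h\ge4+4n/(d-2)$. Almost surely, if no SS batch is monochromatic, then SS fits for all sufficiently large $\alpha$ and all $\eta$ sufficiently small in terms of $\alpha$.*

### 4.3 The separation

Let $p_0$ be the probability that the classes overlap and no SS batch is monochromatic.

**Theorem 6 (SS diverges and RR does not).** *Suppose that Assumption 2 holds, $d>B$, and $h\ge4+4n/(d-2)$ is even. For every $\delta>0$ there is $c>0$ with the following property. From the antisymmetric initialization, for all sufficiently large $\alpha$ and all $\eta\le\eta_0(\alpha)$,*
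$$\text{SS:}\qquad\liminf_{k\to\infty}\mathbb P\big[\mathcal L_{\rm GD}(\Theta^k)\ge c\log k\big]\ge p_0-\delta,$$
$$\text{RR:}\qquad\mathbb P\big[\sup_k\mathcal L_{\rm GD}(\Theta^k)<\infty\big]=1 .$$

The results of this section are proved in Appendix C.

**Example: noisy labels.** Take any feature density and any labeling rule, and flip each label independently with probability $p\in(0,1/2]$. At most $2(en/d)^d$ labelings are affinely separable (Cover, 1965). Weak and strict separability agree for points in general position. Hence
$$p_0\ge1-2(en/d)^d(1-p)^n-2m(1-p)^B .$$
Let $d\to\infty$ with $n/d\to\lambda$ and $B\asymp\log^2n$, where $\lambda$ is a large constant. Then $p_0\to1$. For an absolute constant $c_0>0$, Theorem 6 applies

- at every fixed depth, for even widths $5\lambda\le h\le c_0\lambda^2$;
- at depth two, for even widths $5\lambda\le h\le c_0\sqrt n/\log n$.

## 5 Conclusion

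Trained hidden layers let a linear+BN network select a different classifier for each SS batch. We proved that SGD can use this freedom at width $O(n/d)$, and that doing so makes the GD risk diverge. For the same networks, a bounded RR risk implies a bounded GD risk.

The results have limitations. The constants in Theorems 1 and 2 come from compactness and are not explicit. Our dynamics keep the hidden rows normalized. The proof that SS fits uses a large antisymmetric initialization, although Theorems 1, 2 and 4 do not. We do not claim that the widths in Assumption 2 are optimal, and we do not treat nonlinear activations.

## A Proofs for the SS risk

**Additional notation.** For a subfield $K\subset\mathbb C$ and a tuple $z$, let $\operatorname{td}(z/K)$ be the transcendence degree of $K(z)$ over $K$. We omit the base field when it is $\mathbb Q$.

**Fact A.1.** If a polynomial map in $p$ variables has coefficients in $K$, then every point $z$ in the closure of its image has $\operatorname{td}(z/K)\le p$.

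Indeed, any $p+1$ coordinates of the map satisfy a nonzero polynomial relation over $K$, and the relation passes to limits.

### A.1 Limits of networks

Fix $\rho>0$ and let $\mathcal Q=\{\Omega:0\preceq\Omega\preceq\rho I\}$. Write $\|g\|_{\mathcal Q}$ for the supremum of $\|g\|$ on $\mathcal Q$. Let $\mathcal G$ be the set of functions $g_\theta$ whose hidden rows have norm at most one, with $a$ arbitrary.

**Lemma A.2.** *Let $g_t\in\mathcal G$ satisfy $\|g_t\|_{\mathcal Q}=1$. A subsequence converges uniformly on $\mathcal Q$ to a function $g$. Moreover, some nonzero polynomial $P$ on the symmetric matrices vanishes at every zero of $g$ in $\mathcal Q$, and its coefficients have transcendence degree at most $Lh^2$.*

*Proof.* **Step 1: a Bernstein inequality.** Let $\mathcal B$ be the compact set of $\theta$ whose hidden rows and vector $a$ have norm at most one. On $\mathcal B\times\mathcal Q$, every radicand in the definition of $g_\theta$ is at least $\epsilon$. Principal square roots therefore extend $g_\theta(\Omega)$ to a holomorphic, semialgebraic function on a complex neighborhood of this set. Choose a closed Euclidean neighborhood $\mathcal Q^+$ of $\mathcal Q$ in the complex symmetric matrices, small enough that the extension is defined near $\mathcal B\times\mathcal Q^+$. We claim that
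$$\|g_\theta\|_{\mathcal Q^+}\le C\|g_\theta\|_{\mathcal Q}\qquad(\theta\in\mathcal B). \tag{A.1}$$

Suppose not. Then the semialgebraic set
$$\{(\theta,s)\in\mathcal B\times\mathbb R:\ \|g_\theta\|_{\mathcal Q}<s\|g_\theta\|_{\mathcal Q^+}\}$$
has a point $(\theta_0,0)$ in its closure. The curve selection lemma states that each point in the closure of a semialgebraic set is the value at $0$ of an analytic curve on $(-1,1)$ that lies in the set for positive times (Bochnak et al., 1998, Proposition 8.1.13). Let $(\theta(\tau),s(\tau))$ be such a curve.

Expand $g_{\theta(\tau)}=\tau^j(g^*+O(\tau))$ uniformly on $\mathcal Q^+$, with $g^*$ holomorphic and not identically zero. Divide the defining inequality by $\tau^j$ and let $\tau\downarrow0$. This gives $g^*=0$ on $\mathcal Q$. Since $\mathcal Q$ has nonempty real interior, the identity theorem gives a contradiction.

By linearity in $a$, (A.1) holds on all of $\mathcal G$. Montel's theorem now gives a subsequence converging uniformly on $\mathcal Q$ to an analytic $g$ with $\|g\|_{\mathcal Q}=1$. Fix a coordinate $g^{(i)}$ that is not identically zero.

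**Step 2: the polynomial.** By quantifier elimination, the graph $y=g_\theta^{(i)}(\Omega)$ is described by sign conditions on finitely many polynomials in $\mathbb Q(\epsilon)[\theta,\Omega,y]$. For fixed $\theta$, multiply those that do not vanish identically in $(\Omega,y)$. This product vanishes on the graph of $g^{(i)}_\theta$. Otherwise all the signs would be constant near some point of the graph, and the graph would contain an open set.

Write $g_t=g_{\theta_t}$ and pass to a subsequence on which the same factors occur. Rescale each product to have a unit coefficient vector, and pass to a limit $P_1\ne0$. Then $P_1(\Omega,g^{(i)}(\Omega))=0$ on $\mathcal Q$. The rescaled coefficients are polynomials over $\mathbb Q(\epsilon)$ in $\theta_t$ and one scale factor. By Fact A.1, the coefficients of $P_1$ have transcendence degree at most $(L-1)h^2+h+2\le Lh^2$.

Write $P_1=y^eP_2$ with $P_2$ not divisible by $y$. Since $g^{(i)}\neq0$ on a dense subset of $\mathcal Q$, we have $P_2(\Omega,g^{(i)}(\Omega))=0$ on all of $\mathcal Q$. Take $P(\Omega)=P_2(\Omega,0)$. ∎

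### A.2 Proof of Theorem 1

Condition on $\pi$, the centered batches and the seed. This fixes the output of the procedure and the matrices $\Sigma_j=\Sigma(X_\pi^j)$. The map from $X$ to its centered batches and its batch means $\mu=[\mu_1\cdots\mu_m]$ is a linear isomorphism. Hence $\mu$ almost surely has a conditional density. We also have
$$\Sigma(X)=\frac1m\sum_j\Sigma_j+\Sigma(\mu). \tag{A.2}$$
Define
$$\psi(c)=\sup_{\theta,U}\ \mathbb P_\mu\Big[\|g_\theta(U\Sigma(X)U^\top)\|<c\max_j\|g_\theta(U\Sigma_jU^\top)\|\Big].$$
The inequality is strict, so the supremum can be taken over a countable dense set and is measurable.

We claim that $\psi(c)\to0$ as $c\to0$. Otherwise there are $c_t\to0$, $g_t$ and $U_t$ for which the probability is at least some $2\delta'>0$. Choose $\rho$ so that all $\Sigma_j\preceq\rho I$ and $\mathbb P_\mu[\Sigma(X)\preceq\rho I]\ge1-\delta'$. Normalize $\|g_t\|_{\mathcal Q}=1$. Pass to a subsequence with $U_t\to U$ and $g_t\to g$ as in Lemma A.2.

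Each event
$$\{\Sigma(X)\preceq\rho I\ \text{ and }\ \|g_t(U_t\Sigma(X)U_t^\top)\|<c_t\}$$
has probability at least $\delta'$. So with probability at least $\delta'$, infinitely many of them occur, and in that case $P(U\Sigma(X)U^\top)=0$.

Since $m>h$, the matrix $\Sigma(U\mu)$ ranges over all positive semidefinite matrices as $\mu$ varies. By (A.2), $P(U\Sigma(X)U^\top)$ is therefore a nonzero polynomial in $\mu$. It vanishes with probability zero, which proves the claim.

Let $r$ be the largest norm of a column of a centered batch. By (3.1),
$$\mathcal L_{\rm GD}(\Theta)\ge\gamma\|g_\theta(U\Sigma(X)U^\top)\|,\qquad M_\pi(\Theta)\le r\max_j\|g_\theta(U\Sigma_jU^\top)\|.$$
Therefore
$$\mathbb P[\mathcal E\text{ and }\mathcal L_{\rm GD}<c^2M_\pi]\le\mathbb P[0<\gamma<cr]+\mathbb E\,\psi(c).$$
The right side does not depend on the procedure. It tends to zero with $c$ by dominated convergence. ∎

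## B Proofs for the RR risk

Almost surely, the entries of $X$ are algebraically independent over $\mathbb Q$. We fix such an $X$. Relabel the data so that $[N]$ indexes a largest class, with $N\ge n/2$.

On a monochromatic batch $S$ the logits sum to zero, so $\ell_S\ge\frac12\|f(X_S;\Theta)\|_1$. Also $\mathcal L_{\rm GD}\le n\log2+\|f(X;\Theta)\|_1$. It therefore suffices to rule out a sequence $\Theta_t\in\mathcal P$ with
$$\|f(X;\Theta_t)\|>t\max_{S\subset[N],\,|S|=B}\|f(X_S;\Theta_t)\|. \tag{B.1}$$

**Additional notation.** On $\mathbb C^s$, orthogonal complements refer to the bilinear form $v^\top z$. For $z\in\mathbb C^s$, let
$$T(z/K)=\{Dz:\ D\text{ is a derivation of }\mathbb C\text{ that vanishes on }K\}.$$
The *locus* of $z$ over $K$ is the common zero set of the polynomials over $K$ that vanish at $z$. Tuples are *independent over $K$* if their transcendence degrees over $K$ add. We use three standard facts (Lang, 1958).

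- **(F1)** $T(z/K)$ is a complex subspace of dimension $\operatorname{td}(z/K)$. It has a basis with entries in $K(z)$.
- **(F2)** If $K$ is algebraically closed, the locus is an irreducible variety. It is smooth at $z$, with tangent space $T(z/K)$.
- **(F3)** For independent tuples over an algebraically closed field, the joint locus and the joint tangent space are the products of the individual ones.

### B.1 Selecting points that vary independently

Let $U$ be any real $h\times d$ matrix with orthonormal rows, and put $z_i=Ux_i$ and $Z=[z_1\cdots z_N]$. Let $K\subset\mathbb C$ be a field of finite transcendence degree. Both $U$ and $K$ may depend on $X$. For an integer $b\le B$, set
$$\Delta=d+h+\operatorname{td}K+h(B+8hb^2),\qquad\kappa=2\Delta/N .$$

Order $[N]$ uniformly at random. Call the first $p$ points *pinned* and the next $b$ points *free*. Let $F$ be the algebraic closure in $\mathbb C$ of the field generated by $K$ and the pinned points. Put $\mathcal T_i=T(z_i/F)$ and $\mathcal N_i=\mathcal T_i^\perp$.

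**Lemma B.1.** *Suppose $\kappa\le1/8$. There is a deterministic $p\ge B$, with $p+b\le B+8hb^2$, for which the following hold.*

1. *With probability at least $7/8$, the free points are independent over $F$.*
2. *Every subspace $V\subset\mathbb C^h$ satisfies $\sum_{i\le N}\dim(V\cap\mathcal N_i)\le\Delta\dim V$.*
3. *If $i$ is a free index and $V$ is determined by the indices drawn before $i$, then the conditional expectation of $\dim(V\cap\mathcal N_i)$ is at most $\kappa\dim V$.*

*Proof.* (1) Let $\delta_p$ be the expected transcendence degree of point number $p+1$ over $K$ and the first $p$ points. By exchangeability, $\delta_p$ is nonincreasing. It lies in $[0,h]$. Hence some $p=B+jb$ with $0\le j<8hb$ has $\delta_p-\delta_{p+b}\le1/(8b)$.

Take the sum of the transcendence degrees of the free points over $F$, and subtract their joint transcendence degree. The result is a nonnegative integer with mean $\sum_{l<b}(\delta_p-\delta_{p+l})\le1/8$. Markov's inequality gives (1).

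(2) Let $s=\dim V\ge1$, and let the rows of $\Lambda$ be a basis of $V$. The $s\times d$ matrix $\Lambda U$ has rank $s$. Thus $X_{[N]}$ can be recovered rationally from $\Lambda U$, from $\Lambda Z$, and from $d-s$ of its own rows. This gives
$$Nd\le sd+\operatorname{td}(\Lambda Z)+(d-s)N,$$
so $\operatorname{td}(\Lambda Z)\ge s(N-d)$.

Put $F'=F(\Lambda)$, so that $\operatorname{td}F'\le\operatorname{td}K+hp+sh$. Since $\Lambda\mathcal T_i\supset T(\Lambda z_i/F')$,
$$\sum_i\dim\Lambda\mathcal T_i\ge\sum_i\operatorname{td}(\Lambda z_i/F')\ge\operatorname{td}(\Lambda Z/F')\ge sN-s\Delta .$$
Finally, $\dim\Lambda\mathcal T_i=s-\dim(V\cap\mathcal N_i)$.

(3) Each free index is conditionally uniform on at least $N/2$ indices. Apply (2). ∎

In what follows, we rename the free indices $1,\dots,b$ in the order drawn. The batch $S$ consists of these indices and $B-b$ pinned indices.

### B.2 Arbitrary depth: a batch with generic covariance

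**Proposition B.2.** *Let $b=16h(h+3)+1\le B$, and suppose $\kappa^2h\le1/64$. For some batch $S\subset[N]$, the $h(h+1)/2$ distinct entries of $\Sigma(Z_S)$ are algebraically independent over $K$.*

*Proof.* **Step 1: choosing the batch.** Let $\mathcal A_l$ be the space of affine maps $\varphi(z)=Qz+c$, with $Q$ complex symmetric, such that $\varphi(z_i)\in\mathcal N_i$ for the free indices $i\le l$. These spaces decrease with $l$, and $\dim\mathcal A_0=h(h+3)/2$.

Call an index $i$ *compatible with $\mathcal A_l$* if $\varphi(z_i)\in\mathcal N_i$ for every $\varphi\in\mathcal A_l$. Let $\chi_l$ be the fraction of undrawn indices that are incompatible after $l$ free draws. It equals the conditional probability that $\mathcal A_{l+1}\ne\mathcal A_l$. Hence $\sum_l\mathbb E\chi_l\le h(h+3)/2$, and some deterministic $l\in\{0,\dots,b-2\}$ has $\mathbb E\chi_l\le1/32$.

Put $\mathcal A=\mathcal A_l$, $i=l+1$ and $j=l+2$. Lemma B.1 and Markov's inequality give the following bounds.

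| Event | Failure probability at most |
|---|---|
| The free points are independent over $F$ | $1/8$ |
| Both $i$ and $j$ are compatible with $\mathcal A$ | $1/16$ |
| $\chi_l\le1/2$, so at least $N/4$ indices are compatible | $1/16$ |
| $\dim\mathcal N_i+\dim\mathcal N_j\le8\kappa h$ | $1/4$ |
| $\mathcal N_i\cap\mathcal N_j=0$ | $\kappa^2h\le1/64$ |

Fix an ordering for which all five events hold. Let $\mu$ be the mean of $Z_S$.

**Step 2: a dependence gives an element of $\mathcal A$.** Suppose the entries of $\Sigma(Z_S)$ are algebraically dependent over $F$. By (F1), there is a nonzero symmetric $Q$ such that, for every derivation $D$ vanishing on $F$,
$$0=\operatorname{tr}\big(Q\,D\Sigma(Z_S)\big)=\frac2B\sum_{s=1}^b\big(Q(z_s-\mu)\big)^\top Dz_s .$$
By (F3), the vectors $Dz_s\in\mathcal T_s$ can be chosen separately. So $Q(z_s-\mu)\in\mathcal N_s$ for every free $s$. In particular, the map $\varphi_0(z)=Q(z-\mu)$ belongs to $\mathcal A$.

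**Step 3: $Q$ has small rank.** Let $\operatorname{ev}_z:\mathcal A\to\mathbb C^h$ be evaluation at $z$, and let $r$ be its maximal rank over $z\in\mathbb C^h$. The space $\mathcal A$ has a basis over $F_1=F(z_1,\dots,z_l)$. The minors of $\operatorname{ev}_z$ are thus polynomials over $F_1$, and the rank equals $r$ whenever $\operatorname{td}(z/F_1)=h$.

We have $\mathcal T_i+\mathcal T_j=\mathbb C^h$. By (F1) and (F3), both $\mu$ and $(z_i+z_j)/2$ have transcendence degree $h$ over $F_1$. Evaluation at $(z_i+z_j)/2$ has range in $\mathcal N_i+\mathcal N_j$. Hence
$$\operatorname{rank}\operatorname{ev}_\mu=r\le8\kappa h .$$

We now use the maximal-rank argument of Flanders (1962). Suppose $Qv$ lies outside the range of $\operatorname{ev}_\mu$. For small $t\ne0$, the range of $\operatorname{ev}_{\mu+tv}$ contains $r$ vectors close to a basis of that range. It also contains $\varphi_0(\mu+tv)/t=Qv$. Its dimension then exceeds $r$, which is impossible. Thus $V=\operatorname{range}Q$ has dimension at most $8\kappa h$.

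**Step 4: counting.** For each compatible index $s$, the vector $\varphi_0(z_s)$ lies in $V\cap\mathcal N_s$. It vanishes for at most $d$ indices, because the corresponding points $x_s$ lie on a common real affine hyperplane. Lemma B.1(2) gives
$$N/4-d\le\Delta\dim V\le4\kappa^2hN\le N/16 .$$
This contradicts $d\le\Delta\le N/16$. ∎

**Proof of Theorem 2 under Assumption 2(a).** Suppose (B.1) holds. Choose $\rho$ larger than the operator norms of $\Sigma(X)$ and of all batch covariances. Rescale the output weights so that $\|g_t\|_{\mathcal Q}=1$, and pass to limits $U$, $g$ and $P$ using Lemma A.2.

The left side of (B.1) is now bounded. Hence
$$g(\Sigma(Z_S))^\top\tilde Z_S=0\qquad\text{for all batches }S\subset[N].$$
Let $K$ be generated by the coefficients of $P$. Then $\Delta=O(d+Lh^2+hB+h^6)$, so Proposition B.2 applies when $C_0$ is large. For the batch it provides, $P(\Sigma(Z_S))\ne0$ and $\det\Sigma(Z_S)\ne0$. So $g(\Sigma(Z_S))\neq0$ and $\tilde Z_S$ has rank $h$, a contradiction. ∎

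### B.3 Depth two: proof of Theorem 2 under Assumption 2(b)

Now $B$ may be much smaller than $h$, in which case no batch covariance is generic. We instead show that a limit of networks has a complex singularity that cannot cancel. We allow $\epsilon\ge0$ and again suppose that (B.1) holds.

**Step 1: the limit network.** Pass to a subsequence with $U_t\to U$ and $R_t\to R$. After a fixed rotation of $\mathbb R^h$, every row of $R$ has a nonzero first coordinate. For large $t$, each row of $R_t$ is then a multiple of a vector $u(\xi)=(1,\xi)$, and these points $\xi\in\mathbb R^{h-1}$ converge. Call their distinct limits $\zeta_1,\zeta_2,\dots$. Define
$$q(\xi;Z')=u(\xi)^\top(\Sigma(Z')+\epsilon I)u(\xi),\qquad\phi(\xi;Z')=\frac{u(\xi)^\top\tilde Z'}{\sqrt{q(\xi;Z')}} .$$
Since the rows have unit norm, $f(X';\Theta_t)=\nu_t(\phi(\cdot\,;U_tX'))$ for a nonzero signed measure $\nu_t$ with at most $h$ atoms.

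Work on a closed ball that contains all atoms and their limits in its interior. At any $p$ points of the ball, a function $\psi$ can be interpolated by a polynomial of degree less than $p$, with coefficients $O(\|\psi\|_{C^{p-1}})$ uniformly in the points (cf. Kergin, 1980). To see this, write
$$\psi(\xi)=\psi(\xi_p)+\sum_l(\xi-\xi_p)_l\int_0^1\partial_l\psi(\xi_p+s(\xi-\xi_p))\,ds,$$
and inductively interpolate each integral at the other $p-1$ points.

We may therefore rescale so that the largest absolute moment of $\nu_t$ of degree less than $h$ equals one. The measures are then bounded in the dual of $C^{h-1}$. A subsequence converges weak-$*$ to a nonzero distribution supported on the $\zeta_l$. It has the form
$$\nu(\psi)=\sum_l\big(P_l(\partial)\psi\big)(\zeta_l)$$
for polynomials $P_l$. We may assume $P_1\neq0$.

Let $K$ be generated by $\epsilon$, the $\zeta_l$ and all moments of $\nu$. The moments of $\nu_t$ are polynomials in $h^2$ weights and coordinates. Fact A.1 gives $\operatorname{td}K\le1+h(h-1)+h^2\le2h^2$. By Hermite interpolation, $K$ contains the coefficients of every $P_l$.

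Since $\Sigma(X)\succ0$, the left side of (B.1) is bounded. Put $u_l=u(\zeta_l)$ and $q_l(Z')=q(\zeta_l;Z')$. If all $q_l(Z_S)>0$, then $\phi(\cdot\,;U_tX_S)$ converges smoothly near the $\zeta_l$. Using a smooth cutoff, we obtain
$$\nu(\phi(\cdot\,;Z_S))=0\quad\text{for every batch }S\subset[N]\text{ with all }q_l(Z_S)>0. \tag{B.2}$$

**Step 2: choosing the batch.** Put $u=u_1$ and $b=\lceil\log_4h\rceil+2$. By Assumption 2(b), we have $3\le b\le B$ and $\kappa\le1/8$. Define $V_0=\mathbb C^h$ and
$$V_i=V_{i-1}\cap(\mathcal N_i+\mathbb Cu)=(V_{i-1}\cap\mathcal N_i)+\mathbb Cu .$$
If $\dim V_{i-1}\ge2$, Lemma B.1(3) bounds the conditional mean of $\dim V_i-1$ by $\frac18\dim V_{i-1}\le\frac14(\dim V_{i-1}-1)$. If $\dim V_{i-1}=1$, then $V_i=V_{i-1}$. Hence $\mathbb P[V_{b-1}\ne\mathbb Cu]\le4^{1-b}h\le1/4$.

The events $u\in\mathcal N_1$ and $u\in\mathcal N_b$ each have probability at most $1/8$. So there is an ordering for which the free points are independent, $u\notin\mathcal N_1\cup\mathcal N_b$, and $V_{b-1}=\mathbb Cu$. The last condition says that
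$$\sum_{i<b}(\mathcal T_i\cap u^\perp)=u^\perp. \tag{B.3}$$

For $l\ne1$, the vector $u_l$ is not a multiple of $u$. Thus for every $l$ there is $i<b$ with $u_l\notin\mathcal N_i$. By independence, $u_l^\top z_i\ne u_l^\top z_b$. So all $q_l(Z_S)>0$, and (B.2) applies to $S$.

**Step 3: a polynomial identity.** Discard the indices with $P_l=0$, and let $e_l=\deg P_l$. The coordinate of (B.2) belonging to point $1$ reads
$$\sum_lp_l(Z_S)\,q_l(Z_S)^{-e_l-1/2}=0,$$
where the $p_l$ are polynomials over $K$. The most singular term arises when all derivatives fall on $q^{-1/2}$. Therefore, as polynomials in the batch,
$$p_1\equiv c\,(u^\top\tilde z_1)\,P_1^{\rm top}\big(\nabla_\xi q(\zeta_1;\cdot)\big)\pmod{q_1}. \tag{B.4}$$
Here $c\ne0$, and $P_1^{\rm top}$ is the leading homogeneous part of $P_1$.

Take square roots $s_l$ of the $q_l$, and form the product over all choices of signs
$$\Pi=\prod_{\pm}\Big(\sum_l p_l\prod_{l'\ne l}(\pm s_{l'})^{2e_{l'}+1}\Big).$$
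This is even in each $s_l$, so it is a polynomial over $K$ in the batch. It vanishes at $Z_S$. By (F3), it still vanishes when each free point is replaced by any point of its locus $\mathcal V_i$ over $F$. Setting $s_1=0$, we conclude that on this product of loci,
$$q_1=0\quad\Longrightarrow\quad p_1\prod_{l\ne1}q_l=0. \tag{B.5}$$

**Step 4: moving to the singularity.** Put $t_i=u^\top z_i$ for $i\in S$. Then $q_1$ equals $\epsilon\|u\|^2$ plus the variance of the $t_i$. It is quadratic in each $t_i$, with leading coefficient $(B-1)/B^2$. Keep the other values fixed, and choose a complex value $\tau$ of $t_b$ that makes $q_1=0$.

Since $u\notin\mathcal N_1$, the number $t_1$ is transcendental over $F(z_2,\dots,z_b)$. This has two consequences. First, $t_1\ne t_2$, so $\tau$ is not real. Second, $\tau\notin F$, since otherwise $q_1=0$ would be an algebraic equation for $t_1$ over that field.

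Thus both $t_b$ and $\tau$ are transcendental over $F$. Some automorphism of $\mathbb C$ fixes $F$ and sends $t_b$ to $\tau$. It sends $z_b$ to a point $z_b'\in\mathcal V_b$ with $u^\top z_b'=\tau$.

For $i<b$, let $Y_i$ be a small connected neighborhood of $z_i$ in $\{z\in\mathcal V_i:u^\top z=t_i\}$. It is a complex manifold with tangent space $\mathcal T_i\cap u^\perp$ at $z_i$. If $u\notin\mathcal N_i$, this follows from the implicit function theorem. If $u\in\mathcal N_i$, then $t_i\in F$ and $u^\top z$ is constant on $\mathcal V_i$.

Replace $z_b$ by $z_b'$, and let the other free points range over $Y=\prod_{i<b}Y_i$. Then $q_1=0$ on $Y$. We show that none of the factors in (B.5) vanishes identically on $Y$.

- **The factors $q_l$ with $l\ne1$.** By (B.3), $u_l^\top z_i$ is nonconstant on some $Y_i$. The function $q_l$ is a quadratic in this quantity with nonzero leading coefficient.
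- **The factor $p_1$.** The numbers $\lambda_i=u^\top\tilde z_i$ are constant on $Y$. They are nonzero for $i<b$, because $t_i$ is real and the new mean is not. We have $(\Sigma+\epsilon I)u=\epsilon u+B^{-1}\sum_{i\in S}\lambda_iz_i$. By (B.3), the differential of this map on $Y$ has image $u^\perp$ at the base point. The vector $\nabla_\xi q$ is twice its last $h-1$ coordinates, and these coordinates map $u^\perp$ isomorphically onto $\mathbb C^{h-1}$. So $\nabla_\xi q$ covers an open set, and (B.4) gives $p_1\not\equiv0$.

A product of nonzero holomorphic functions on a connected manifold is nonzero. This contradicts (B.5). For $\epsilon=0$, scale invariance removes the restriction to unit rows. ∎

### B.4 Proof of Proposition 3

Take the first three rows of $A_1$ to be $e_1$, $e_2$ and $e_1+e_2$. Let $\sigma_l$ be the standard deviations of these preactivations on the full batch, and $\sigma_{S,l}$ those on a batch $S$. Put $c=(\sigma_1,\sigma_2,-\sigma_3,0,\dots,0)$. Then $c^\top\mathsf{BN}(A_1X)=0$. On a mini-batch, with $r_l=\sigma_l/\sigma_{S,l}$,
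$$c^\top\mathsf{BN}(A_1X_S)=\big((r_1-r_3)e_1+(r_2-r_3)e_2\big)^\top\tilde X_S .$$
Almost surely $r_1\ne r_2$ and the first two rows of $\tilde X_S$ are linearly independent. So this vector is nonzero for every $S$.

Take the first two rows of $A_2$ to be $c+te_1$ and $c-te_1$. Set all remaining hidden rows to $e_1$, and let $W\Gamma=t^{-1/2}(1,-1,0,\dots,0)$. As $t\downarrow0$, all mini-batch logits are $O(\sqrt t)$. The full-batch logits equal $2t^{-1/2}\mathsf{BN}(e_1^\top X)$, so the GD risk diverges on $\mathcal E$. ∎

## C Proofs for the training results

### C.1 The epoch update

Fix the data and the initialization. Constants in this subsection do not depend on $k$, on $\eta\le1$ or on the permutations. Put $\omega=1+\|W\|^2+\|\Gamma\|_F^2$.

**Lemma C.1.** *Throughout epoch $k$, we have $\omega\le\bar\omega_k:=C(1+\sum_{j\le k}\eta_j)=O(k^{1-\beta})$. If this epoch uses the permutation $\pi_k$, then*
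$$\Theta^{k+1}=\Theta^k-\eta_k\operatorname{grad}\mathcal L_{\pi_k}(\Theta^k)+O(\eta_k^2\bar\omega_k^3). \tag{C.1}$$
*For each $H\in\{\mathcal L_\pi,\mathcal L_{\rm RR},\omega\}$,*
$$\Big|H(\Theta^{k+1})-H(\Theta^k)+\eta_k\big\langle\operatorname{grad}H,\operatorname{grad}\mathcal L_{\pi_k}\big\rangle(\Theta^k)\Big|\le e_k:=C\eta^2k^{4-6\beta}. \tag{C.2}$$

*Proof.* The logits are bilinear in $(W,\Gamma)$ and smooth in the hidden weights. When the hidden rows have norm at most one, it follows that
$$\|\nabla\ell_S\|\le C\omega,\qquad\|\nabla^2\ell_S\|\le C\omega^2,\qquad\|\nabla_{W,\Gamma}\ell_S\|^2\le C\omega .$$
Let $s_i=y_if(X_S;\Theta)_i$ be the margins. Homogeneity gives
$$-\langle(W,\Gamma),\nabla_{W,\Gamma}\ell_S\rangle=2\sum_{i\in S}\frac{s_i}{1+e^{s_i}}\le2B. \tag{C.3}$$
So one step increases $\omega$ to at most $(1+C\eta_k^2)\omega+4B\eta_k$. Since $\sum_k\eta_k^2$ is bounded, the first claim follows.

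Each step moves $\Theta$ by $O(\eta_k\bar\omega_k)$. The update of a hidden row is orthogonal to that row, so renormalization contributes $O(\eta_k^2\bar\omega_k^2)$. The field $\operatorname{grad}\ell_S$ is $O(\bar\omega_k^2)$-Lipschitz on the relevant region. Summing the $m$ steps gives (C.1). Taylor's theorem then gives (C.2), with error $O(\eta_k^2\bar\omega_k^4)$. ∎

Since $\beta>6/7$, both $\sum_ke_k$ and $\sum_k\bar\omega_ke_k$ are $O(\eta^2)$.

### C.2 Proof of Theorem 4

**(a)** Given the past, $\operatorname{grad}\mathcal L_{\pi_k}(\Theta^k)$ has mean $\operatorname{grad}\mathcal L_{\rm RR}(\Theta^k)$. By (C.2), the sequence $\mathcal L_{\rm RR}(\Theta^k)+\sum_{j\ge k}e_j$ is a nonnegative supermartingale. It is therefore bounded almost surely, and Theorem 2 applies.

**(b)** Write $L_k=\mathcal L_\pi(\Theta^k)$ and $\omega_k=\omega(\Theta^k)$. Let $\Phi_k=\sum_is_i/(1+e^{s_i})$, summed over all SS margins at $\Theta^k$. By (C.2), (C.3) and Cauchy–Schwarz,
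$$L_{k+1}\le L_k-4\eta_k\Phi_k^2/\omega_k+e_k,\qquad\omega_{k+1}\le\omega_k+4\eta_k\Phi_k+e_k. \tag{C.4}$$
Hence $L_k$ converges and $\sum_k\eta_k\Phi_k^2/\omega_k<\infty$.

Suppose the limit is less than $\log2$. Then eventually all margins are at least some $s_0>0$. For $s\ge0$ we have $\log(1+e^{-s})\le2/(1+e^s)$, so $\Phi_k\ge s_0L_k/2$. Since $\eta_k/\omega_k\ge c/k$, the limit of $L_k$ must be zero. In particular, all margins eventually exceed $2$, and $L_k\le\Phi_k\le n$.

For such $k$, multiplying the two inequalities in (C.4) gives
$$\omega_{k+1}L_{k+1}\le\omega_kL_k+4\eta_k\Phi_k(L_k-\Phi_k)+C\bar\omega_ke_k .$$
The middle term is nonpositive, so $\omega_kL_k$ is bounded. It follows that $\sum_k\eta_kL_k^3<\infty$. Thus some $j\in[k/2,k]$ has $L_j^3=O(k^{\beta-1})$, and
$$L_k\le L_j+\sum_{i\ge j}e_i=O\big(k^{-(1-\beta)/3}+k^{5-6\beta}\big)=O\big(k^{-(1-\beta)/3}\big).$$

**(c)** If SS fits, then (b) and (3.2) give $M_\pi(\Theta^k)\ge\frac{1-\beta}4\log k$ for all large $k$. Each $\Theta^k$ is the output of an SS procedure, so Theorem 1 gives the stated bound. By Fatou's lemma, the event that the classes overlap, SS fits and $\mathcal L_{\rm GD}(\Theta^k)/\log k\to0$ has probability at most $\delta$. This holds for every $\delta>0$. ∎

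### C.3 The Jacobian at initialization

Let $\mathcal C\subset\mathbb R^n$ be the space of vectors that sum to zero on each SS batch. Consider the half network, which has width $h'=h/2$, hidden weights $A_l'$ and output weights $\mathbf 1^\top$.

**Lemma C.2.** *Under the size conditions of Proposition 5, the derivative of the SS logits of the half network with respect to $A_1'$, along the unit spheres, almost surely has range $\mathcal C$.*

*Proof.* Surjectivity onto $\mathcal C$ is the nonvanishing of a Gram determinant. This determinant is analytic in the data and the hidden weights. These range over a connected manifold, since $h'\ge2$. It therefore suffices to give one example.

The size conditions let us divide the batches into $h'$ groups, each containing at most $\lfloor(d-2)/(B-1)\rfloor$ batches. Choose pairwise nonparallel unit rows $w_1,\dots,w_{h'}$ in $\operatorname{span}(e_1,e_2)$. Choose unit vectors $v_i\perp w_i$ in the same plane. Fix a centered row vector $\xi\in\mathbb R^{1\times B}$ of variance one. For a batch $j$ in group $i$, set
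$$X_\pi^j=t\,v_i\xi+Y^j,$$
where $Y^j$ is centered and has columns in $E=\operatorname{span}(e_3,\dots,e_d)$. The bound on the group size lets us choose these matrices so that $\delta\mapsto(\delta^\top Y^j)_{j\in\text{group }i}$ maps $E$ onto all tuples of centered vectors.

Let $t\to\infty$. On a batch of group $i$, the output of the first BN layer tends to the matrix $H_i$ with rows $\operatorname{sgn}(w_l^\top v_i)\xi$. Its $i$th row is zero. Perturb each $w_l$ in a direction $\delta_l\in E$. The derivative of row $i$ is $\epsilon^{-1/2}\delta_i^\top Y^j$, and the derivatives of the other rows are $O(1/t)$.

Let $T_i$ be the derivative of the remaining network at $H_i$ with respect to row $i$, acting on centered vectors. On group $i$, the Jacobian tends to $\epsilon^{-1/2}T_i(\delta_i^\top Y^j)$. It is thus onto $\mathcal C$ for large $t$, provided every $T_i$ is invertible.

If $L=2$, then $T_i=I$. Otherwise $\det T_i$ is analytic in the upper weights. It is not identically zero: if all rows of $A_2'$ equal $e_i$ and all later rows equal $e_1$, then $T_i=h'\epsilon^{-(L-2)/2}I$. Hence some choice of upper weights makes all the $T_i$ invertible. ∎

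### C.4 Proofs of Proposition 5 and Theorem 6

**Proof of Proposition 5.** We first consider the flow $\dot\Theta=-\operatorname{grad}\mathcal L_\pi$. Put $\vartheta=(W/\alpha,\Gamma,A_1,\dots,A_{L-1})$. Its initial value $\vartheta_0$ does not depend on $\alpha$. The SS logits have the form $\alpha\Psi(\vartheta)$, where $\Psi$ is smooth and $\Psi(\vartheta_0)=0$. Let $\mathcal L(z)=\sum_i\log(1+e^{-y_iz_i})$.

The rescaled displacement $\zeta(s)=\alpha(\vartheta(s/\alpha^2)-\vartheta_0)$ solves
$$\zeta'=-\Pi_\alpha(\vartheta)\,\Psi'(\vartheta)^\top\nabla\mathcal L(\alpha\Psi(\vartheta)),\qquad\vartheta=\vartheta_0+\zeta/\alpha .$$
Here $\Pi_\alpha$ is multiplication by $\alpha^{-2}$ on the $W$ block, the identity on the $\Gamma$ block, and the tangent projection on the hidden rows.

As $\alpha\to\infty$, this vector field converges locally uniformly to a Lipschitz field. The solutions therefore converge on bounded time intervals. Their limit stays in the range of the projection $\Pi_\infty(\vartheta_0)$. It is the gradient flow, started at zero, of the convex function
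$$\zeta\mapsto\mathcal L(J\zeta),\qquad J=\Psi'(\vartheta_0)\Pi_\infty(\vartheta_0).$$

By Lemma C.2, perturbations of the first copy of $A_1'$ already make $J$ onto $\mathcal C$. The batchwise centered label vector lies in $\mathcal C$. It has the same strict signs as the labels, because no batch is monochromatic. Hence $\inf_\zeta\mathcal L(J\zeta)=0$, and gradient flow on a smooth convex function approaches its infimum. So for every large $\alpha$, the original flow reaches $\mathcal L_\pi<1/4$ in finite time.

Fix such an $\alpha$. By (C.1) and Grönwall's inequality, the epoch iterates follow the flow on bounded time intervals as $\eta\to0$. Since $\sum_k\eta_k=\infty$, for small $\eta$ some iterate has $\mathcal L_\pi<1/4$. For small $\eta$ we also have $\sum_ke_k<1/4$. By (C.4), the limit of $\mathcal L_\pi(\Theta^k)$ is then at most $1/2<\log2$. Theorem 4(b) shows that SS fits. ∎

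**Proof of Theorem 6.** The statement for RR is Theorem 4(a). For SS, Proposition 5 and Fatou's lemma give
$$\liminf_{\alpha\to\infty}\ \liminf_{\eta\to0}\ \mathbb P[\mathcal E\text{ holds and SS fits}]\ge p_0 .$$
For large $\alpha$ and then small $\eta$, this probability is at least $p_0-\delta/2$. Applying Theorem 4(c) with $\delta/2$ completes the proof. ∎
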